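# Bandits with Unknown Stochastic Experts: Minimax Regret, Bootstrapping and Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent chooses among $N$ stochastic experts whose policies it does not know. It may first request $B$ recommendations without rewards. It then plays $E$ episodes of length $T$, each with new context and reward distributions. We determine the minimax regret of this problem. With $S$ contexts, $K$ actions and experts of coverability $C$, it is

$$E\cdot\min\Big\{T,\sqrt{Td\log(1+N/d)}\Big\},\qquad d=C+\frac{NS(K+T)}{B+ET}.$$

This holds up to logarithmic factors for all parameter values. It holds up to absolute constants when $E=1$ or $B\ge ET$, provided $C\ge4$ and $K\ge C\log^2N$. In particular, rewards can be shared among experts with far fewer samples than are needed to learn their policies. The upper bounds use an importance weight computed from Poisson counts of past recommendations. This weight is exactly unbiased at every sample size, even when experts are chosen adaptively.

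## 1 Introduction

A recommendation platform often holds a large inventory of pre-trained, randomized models. Whenever a new season or campaign begins, it must find out which of them now works best. User feedback is expensive, but one observation can inform the platform about every model that might have made the same recommendation. Importance sampling exploits this *information leakage*, provided the probability of each recommendation under each model is known.

Often the platform can only run a model and record what it recommends. Sharma, Sen, Basu, Shanmugam and Shakkottai [1] formalized this situation. Their agent estimates every policy from reward-free *bootstrapping* samples and reuses the estimates across episodes. Their analysis needs every action to have positive probability under every expert, and every probability to be estimated accurately. They ask for regret lower bounds and for the number of bootstrapping samples that is necessary. They also leave open the analysis of policy estimates that improve during play, and the case of unannounced change-points.

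The question underlying these is how much leakage can be obtained from a given number of samples. We answer it with matching upper and lower bounds. Our algorithms do not need accurate estimates of the policies.

### 1.1 Main contributions

**1. The minimax regret:** Theorem 9 shows that the effective number of arms is

$$d=C+\frac{K+T}{\bar m},\qquad \bar m=\frac{B+ET}{NS}.$$

Here $C$ is the effective number of arms when the policies are known. The quantity $\bar m$ is the number of recommendations seen per expert and context, offline or online.

Guarantees based on the total variation error of estimated policies correspond to the product $KT/\bar m$ in place of the sum $(K+T)/\bar m$. For example, take one context and one episode, with $C=4$, $N=K=T$ and $\sqrt T$ samples per expert. Those guarantees are then linear in $T$, as is the bound obtained by ignoring leakage. The minimax regret is $\Theta(T^{3/4}\sqrt{\log T})$.

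**2. Poisson importance weights:** We replace the unknown probabilities by Poisson counts of stored recommendations, and add the current draw to its own count. The resulting weights are exactly unbiased. A rule for rationing the stored samples keeps them unbiased under adaptive play, with average second moment $O(C+(K+T)/m)$ from $m$ samples per expert and context (Theorem 2). No lower bound on action probabilities is needed.

**3. Episodes without bootstrapping:** With $B=0$, we obtain regret $\tilde O\big(E\sqrt{CT}+\sqrt{ENS(K+T)}\big)$ by collecting recommendations during play (Theorem 5). The cost of not knowing the experts therefore grows only as $\sqrt E$.

**4. Change-points and constant regret:** The bootstrapped rate survives unannounced change-points, up to a logarithm (Corollary 3.1). We also show that horizon-independent regret at gap $\Delta$ requires $\Omega(NS\Delta^{-2}\log T)$ bootstrapping samples (Proposition 10).

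### 1.2 Related work

With known policies, the problem has been studied as bandits with stochastic experts [2], with expert advice [3], and with mediator feedback [5, 7]. McMahan and Streeter [4] introduced the quantity $C$ and obtained regret $O(\sqrt{CT\log N})$. Eldowa et al. [5] refined $C$ to a $\chi^2$-capacity, and Cesa-Bianchi et al. [6] improved the logarithm. Drazkowski et al. [7] prove best-of-both-worlds bounds for known policies and study estimated policies experimentally.

Apart from [1], the closest results concern causal bandits with unknown marginals. Bilodeau et al. [8] and Liu et al. [9] allow a total variation error $\varepsilon$ in the policies, and their bounds contain a term of order at least $\varepsilon T$. With $m$ samples, $\varepsilon$ can be of order $\min\{1,\sqrt{K/m}\}$. Liu et al. also show that, without prior knowledge, the worst-case rate of an unstructured bandit cannot be improved. This corresponds to our endpoint $B=0$, $E=1$. Abouei et al. [10] characterize best-arm identification with unknown policies as the error probability tends to zero. Kale [11] studies an agent that may query a few experts in the current round. Ma et al. [12] study offline evaluation of a known target policy under an unknown behavior policy.

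Our weight is a randomized form of the balance heuristic [13]. Randomizing its denominator while retaining the current draw is a known device in Monte Carlo integration [14, 15], and geometric resampling [16] is another way to obtain weights from samples. The Poisson identity we use is classical [17]. To our knowledge, the second-moment bound, the rationing of one fixed sample over an adaptive run, and the resulting minimax rate are new.

We combine the weights with Tsallis regularization as tuned in [6, 11, 18], Fixed-Share [19], logarithmic smoothing [20], and Auer's technique of keeping separate data for separate accuracy levels [21]. Our lower bound for known policies uses the grouping idea of [6, 22].

## 2 Problem Setting

There are $S=|\mathcal X|$ contexts, $K=|\mathcal V|$ actions and $N\ge2$ experts. Expert $j$ is a fixed, unknown conditional distribution $\pi_j(v|x)$. Before play, the agent may make at most $B$ adaptive queries. A query $(j,x)$ returns an independent draw from $\pi_j(\cdot|x)$ and no reward.

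There follow $E$ episodes of $T$ rounds each. Episode $e$ has an unknown context distribution $p_e$ and an unknown reward distribution $q_e$ on $[0,1]$, both fixed in advance. In each round the agent sees $X_t\sim p_e$ and selects an expert $k_t$. It then observes $V_t\sim\pi_{k_t}(\cdot|X_t)$ and $Y_t\sim q_e(\cdot|X_t,V_t)$.

The agent is given a number $C$, the *coverability*, such that

$$\sum_x p_e(x)\sum_v\max_j\pi_j(v|x)\le C\qquad\text{for every }e.\tag{1}$$

The value $\min\{N,K\}$ is always valid.

**Regret:** Let $\mu_{e,j}$ be the mean reward of expert $j$ in episode $e$. The regret is

$$R=T\sum_{e=1}^E\max_j\mu_{e,j}-\mathbb E\Big[\sum_{t=1}^{ET}Y_t\Big].$$

The minimax regret $R^*$ is the infimum over agents of the supremum of $R$ over instances that satisfy (1) and have $p_e(x)\ge1/(2S)$ for all $e,x$. A lower bound on context probabilities is also assumed in [1]. Among our upper bounds, only Theorem 5 needs it.

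Throughout, $c$ and $c'$ denote positive absolute constants, and

$$f(y)=y\log(1+N/y),\qquad \rho(y)=\min\big\{T,\sqrt{Tf(y)}\big\}.$$

The function $f$ is increasing, concave and at most $N$, with $f(0+)=0$. Hence $f$ and $\rho$ are subadditive.

**Remark:** The assumption in [1] is that the ratios $r_{ij}=\pi_i/\pi_j$ satisfy $\mathbb E_j[r_{ij}\exp(r_{ij})]\le\exp(M)$. It implies (1) with $C=M+\log N$. Indeed, $\max_ir_{ij}\ge1$, so $\exp(\mathbb E_j\max_ir_{ij})\le\sum_i\mathbb E_j[r_{ij}\exp(r_{ij})]$. Unlike $M$, the coverability is always finite.

## 3 Poisson Importance Sampling-based Estimator

Suppose that an expert $k$ is drawn from a distribution $\lambda$ and recommends $v$ at context $x$. The usual weight for expert $j$ is $\pi_j(v|x)/\sum_i\lambda_i\pi_i(v|x)$. Given a vector $Z$ of counts, we instead use

$$W_j=\frac{Z_j+\mathbb 1\{j=k\}}{\langle\lambda,Z\rangle+\lambda_k},\qquad\text{and write}\qquad Q=\sum_j\lambda_jW_j^2.\tag{2}$$

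These weights always satisfy $\sum_j\lambda_jW_j=1$.

**Lemma 1.** *Fix $x$, $v$, a number $a>0$, and a distribution $\lambda$ with positive entries. Let $k\sim\lambda$ and $V\sim\pi_k(\cdot|x)$. Let $Z_j\sim\mathrm{Poisson}(a\pi_j(v|x))$ be independent of each other and of $(k,V)$. Then*

$$\mathbb E[W_j\mathbb 1\{V=v\}]=\pi_j(v|x),\qquad \mathbb E[Q\,\mathbb 1\{V=v\}]\le\max_j\pi_j(v|x)+\frac1a .$$

To apply this lemma repeatedly, we need counts that are independent of the past in every round.

**Tapes:** For each pair $(j,x)$, obtain a $\mathrm{Poisson}(m)$ number of recommendations. Give each an independent uniform position in $[0,m]$. The *tape* of $(x,v)$ records, for each expert, the positions at which it recommended $v$ at $x$. We call $m$ the length of the tapes. Each tape has its own reading head, which starts at $0$.

**Rationing:** For a run of $n$ rounds, give every tape an initial credit $b_1(x,v)=m/2$. In round $t$, set $a_t(x,v)=b_t(x,v)/2$ and proceed as follows.

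1. Advance the head of tape $(X_t,V_t)$ by $a_t(X_t,V_t)$. Let $Z_{t,j}$ be the number of points of expert $j$ that it passes.
2. Compute $W_t$ and $Q_t$ from (2), using $Z_t$, $k_t$ and the current distribution $\lambda_t$.
3. Put $b_t'=b_t/2$ for that tape and $b'_t=b_t$ for all others. For every tape, set $b_{t+1}=\min\{m/2,\ b_t'+m/(2n)\}$.

A tape receives at most $m$ credit in total, so its head never passes the end.

**Intuition:** As $a\to0$, the weight (2) becomes $\mathbb 1\{j=k\}/\lambda_k$, which ignores leakage. As $a\to\infty$, it becomes the weight for known policies. Every intermediate value of $a$ is unbiased and adds at most $1/a$ per action to the second moment. A round consumes only the tape of the observed action. An action observed $n_v$ times can therefore afford $a\approx m/(1+n_v)$, and $\sum_v(1+n_v)/m=(K+n)/m$.

Let $\mathcal F_t$ be generated by $(X_s,k_s,V_s,Y_s,Z_s)_{s\le t}$. The next theorem also applies to any fixed nonempty subset of the experts.

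**Theorem 2.** *Consider $n$ rounds whose context and reward distributions are fixed in advance, may vary with $t$, and satisfy (1). Let $\mu_{t,j}$ be the mean reward of expert $j$ in round $t$. Suppose $k_t\sim\lambda_t$ is drawn independently of $X_t$, where $\lambda_t$ is positive and $\mathcal F_{t-1}$-measurable. Then*

$$\mathbb E[W_{t,j}|\mathcal F_{t-1}]=1,\qquad \mathbb E[W_{t,j}Y_t|\mathcal F_{t-1}]=\mu_{t,j},\qquad \mathbb E[Q_t|\mathcal F_{t-1}]\le\min\{N,d_t\},$$

*where $d_t$ is $\mathcal F_{t-1}$-measurable and, on every sample path,*

$$\frac1n\sum_{t=1}^nd_t\le C+\frac{4(K+n)}m.$$

## 4 Poisson Follow-the-Regularized-Leader Algorithm

Set

$$\bar d=\min\Big\{N,\ C+\frac{8NS(K+T)}B\Big\},\qquad r=1-\frac1{2+\log(N/\bar d)},\qquad \eta=\sqrt{\frac{2rN^{1-r}}{(1-r)\bar d^{\,r}T}},$$

with $\bar d=N$ when $B=0$.

> **Algorithm 1: P-FTRL**
>
> **Bootstrapping:** If $\bar d=N$, make no queries and use $Z_t=0$ throughout. Otherwise, draw the sample sizes for tapes of length $m=B/(2NS)$. If their sum exceeds $B$, make no queries and play arbitrarily. If it does not, build the tapes.
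>
> **Each episode:** Reset all heads and credits, with $n=T$. For $t=1,\dots,T$:
>
> 1. Let $\lambda_t$ minimize $\eta\sum_{s<t}\langle\lambda,\hat\ell_s\rangle-\frac1{1-r}\sum_j\lambda_j^r$ over the simplex.
> 2. Play $k_t\sim\lambda_t$ and compute $W_t$.
> 3. Set $\hat\ell_{t,j}=W_{t,j}(1-Y_t)$.

### 4.1 Regret of P-FTRL

**Theorem 3.** *On every instance satisfying (1), Algorithm 1 makes at most $B$ queries and has*

$$R\le E\Big(6\sqrt{T\bar d\log(1+N/\bar d)}+1\Big).$$

**Corollary 3.1.** *Let $T\ge2$. Suppose the $ET$ rounds are divided into at most $E$ episodes of arbitrary lengths, with endpoints fixed in advance but not announced. Then an agent making at most $B$ queries achieves regret $O\big(E\sqrt{T\bar d\log(NT)}\big)$ against the best expert of each episode.*

**Remarks: 1. Reusing samples:** The same tapes serve all episodes, so the budget does not depend on $E$.

**2. Diffuse contexts:** If $p_e(x)\le\kappa$ for all $e,x$, the proofs allow $K+\kappa T$ in place of $K+T$. For nearly uniform contexts, this gives $\bar d=O(C+N(SK+T)/B)$.

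## 5 Learning the Experts across Episodes

When $B<ET$, most of the available recommendations arrive during play. Using them raises two difficulties. Sampling an expert costs its suboptimality gap, and the decision to sample it depends on earlier data. We handle both with one set of tapes for each accuracy level. An expert is sampled for a level only after the coarser levels have shown that it is nearly optimal in the current episode.

### 5.1 Evaluating all experts at once

The subroutine $\mathrm{Evaluate}(\mathcal A,n,m)$ uses tapes of length $m$ for the experts in $\mathcal A$, and a confidence parameter $\iota>0$. It resets the heads and credits, and sets $d'=C+4(K+n)/m$ and $\eta=\sqrt{2\iota/(nd')}$. For $n$ rounds it plays $k_t\sim\lambda_t$, where

$$\lambda_{t,j}\propto\prod_{s<t}(1+\eta W_{s,j})^{-1},\qquad j\in\mathcal A.$$

This favors experts that have so far received little weight. It returns the estimates

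$$\hat\mu_j=\frac1{n\eta}\sum_{t=1}^n\log(1+\eta W_{t,j}Y_t).$$

**Lemma 4.** *Fix $\mathcal A$ and an environment satisfying (1), with means $\mu_j$. With probability at least $1-3N\exp(-\iota)$, every $j\in\mathcal A$ has $|\hat\mu_j-\mu_j|\le\sqrt{8\iota d'/n}$.*

### 5.2 Elimination with online sampling

Suppose $p_e(x)\ge p_X>0$ for all $e,x$. Let $L=\lceil\log_2 2T\rceil$ and $\iota=\log(3NSLE^2T)$. For $\ell\le L$, define

$$\epsilon_\ell=2^{-\ell},\qquad m_\ell=\frac{64\iota}{\epsilon_\ell^2}+\frac1{\epsilon_\ell}\sqrt{\frac{p_XEK\iota}N},\qquad n_\ell=\Big\lceil\frac{16\iota\,(C+4K/m_\ell)}{\epsilon_\ell^2}\Big\rceil .$$

> **Algorithm 2: P-Elim**
>
> Draw an independent $\mathrm{Poisson}(m_\ell)$ quota for every $(\ell,j,x)$. Stored recommendations are kept across episodes.
>
> **Each episode:** Set $\mathcal A_1=[N]$. For $\ell=1,2,\dots$, until the episode ends:
>
> 1. **Collect.** While some $j\in\mathcal A_\ell$ has an unfilled quota at level $\ell$, play the smallest such $j$. If quota $(\ell,j,X_t)$ is unfilled, store $V_t$ on the level-$\ell$ tapes.
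> 2. **Evaluate.** Run $\mathrm{Evaluate}(\mathcal A_\ell,n_\ell,m_\ell)$ on the level-$\ell$ tapes.
> 3. **Eliminate.** Set $\mathcal A_{\ell+1}=\{j\in\mathcal A_\ell:\hat\mu_j\ge\max_{i\in\mathcal A_\ell}\hat\mu_i-2\epsilon_\ell\}$.

Since $n_L>T$, no episode goes beyond level $L$.

**Theorem 5.** *Algorithm 2 makes no queries and has*

$$R=O\Big(E\sqrt{CT\iota}+\sqrt{ENT\iota/p_X}+L\sqrt{ENK\iota/p_X}\Big).$$

*If all nonzero suboptimality gaps are at least $\Delta\in(0,1]$, it also has*

$$R=O\Big((EC+N/p_X)\frac\iota\Delta+\log(2/\Delta)\sqrt{ENK\iota/p_X}\Big).$$

## 6 Lower Bounds and the Minimax Regret

Write

$$d_{\mathrm u}=\frac{NS(K+T)}{B+ET},\qquad d=C+d_{\mathrm u}.$$

The lower bounds allow the agent to query adaptively and to select its expert after seeing the context. The first one isolates the cost of unknown policies.

**Theorem 6.** *There is an absolute constant $A$ with the following property. If $C\ge2$, $K\ge4\log^2N$, $N\ge A^2$ and $d_{\mathrm u}\ge A$, then $R^*\ge cE\rho(d_{\mathrm u})$. This holds even when all importance ratios lie in $[1/3,3]$.*

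The next two lemmas supply the term $C$ and cover small action sets.

**Lemma 7.** *If $4\le C\le N$ and $K\ge C\log^2N$, then $R^*\ge cE\rho(C)$, even when the policies are known.*

**Lemma 8.** *If $2\le C\le\min\{N,K\}$, then*

$$R^*\ge cE\min\Big\{T,\ \sqrt{NT},\ \sqrt{T\big(C+NST/(B+ET)\big)}\Big\}.$$

Combining these with Theorems 3 and 5 gives the main result.

**Theorem 9 (Minimax regret).** *For all $S,E,T\ge1$, $B\ge0$ and $2\le C\le\min\{N,K\}$,*

$$\frac{c\,E\rho(d)}{\log^{3/2}N}\ \le\ R^*\ \le\ c'E\rho(d)\log^{3/2}(NSET).$$

*The logarithm on the left can be removed if $C\ge4$ and $K\ge C\log^2N$. The logarithm on the right can be removed if $E=1$ or $B\ge ET$. When both conditions hold,*

$$R^*=\Theta\Big(E\min\big\{T,\sqrt{Td\log(1+N/d)}\big\}\Big).$$

## 7 Discussions

**How many samples are necessary:** Suppose $C\ll N\ll T$ and ignore logarithms. Leakage starts to help once the number $\bar m$ of samples per expert and context exceeds $(K+T)/N$. Its full benefit is obtained exactly when $\bar m\gtrsim(K+T)/C$. Bootstrapping improves the minimax rate only if $B\gg ET$.

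**Constant regret:** Theorem 9 concerns the worst case, whereas [1] obtains horizon-independent regret for fixed gaps from a budget that grows as $\log T$. A standard change of measure shows that this growth is unavoidable.

**Proposition 10.** *Let $E=1$, $K=C=2$ and $\Delta\le1/8$. Suppose an agent has regret at most $R_0$ on every instance with action probabilities at least $1/4$, a unique best expert, and all other gaps at least $\Delta/2$. Then*

$$\frac BS+\frac{R_0}\Delta\ \ge\ \frac{N-1}{16\Delta^2}\log\frac{\Delta T}{8R_0}.$$

**Remaining gaps:** Some condition on $K$ is needed for the sharp form of Theorem 9. With known policies and one context, regret $O(\sqrt{KT})$ is achievable for every $N$ [7]. When $E>1$ and $B<ET$, we do not know whether the logarithmic factors in our upper bound are necessary. In that regime we also have not determined the minimax regret without a lower bound on context probabilities.

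# Appendix

Appendix A analyzes the weights. Appendices B and C prove the upper bounds. Appendix D proves the lower bounds and Theorem 9.

## A Proofs of results in Section 3

**Proof of Lemma 1.** Write $\pi_j=\pi_j(v|x)$, let $\mathbf 1_k$ be the $k$th unit vector, and interpret $0/0$ as $0$. For every nonnegative function $\phi$, shifting the index in the Poisson mass function gives

$$a\pi_k\,\mathbb E\,\phi(Z+\mathbf 1_k)=\mathbb E[Z_k\phi(Z)]\qquad\text{for each fixed }k.\tag{3}$$

Multiply by $\lambda_k/a$ and sum over $k$. For the random expert $k$, this yields

$$\mathbb E[\phi(Z+\mathbf 1_k)\mathbb 1\{V=v\}]=\frac1a\,\mathbb E[\langle\lambda,Z\rangle\phi(Z)].$$

Taking $\phi(z)=z_j/\langle\lambda,z\rangle$ makes the right side $\mathbb EZ_j/a=\pi_j$. This is the first claim.

Taking $\phi(z)=\sum_j\lambda_jz_j^2/\langle\lambda,z\rangle^2$ gives

$$\mathbb E[Q\,\mathbb 1\{V=v\}]=\frac1a\,\mathbb E\frac{\sum_j\lambda_jZ_j}{\langle\lambda,Z\rangle}+\frac1a\sum_j\lambda_j\,\mathbb E\frac{Z_j(Z_j-1)}{\langle\lambda,Z\rangle}.$$

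The first term is at most $1/a$. By (3), the second equals

$$\sum_j\pi_j\,\mathbb E\frac{\lambda_jZ_j}{\langle\lambda,Z\rangle+\lambda_j}\le\max_j\pi_j.\qquad\blacksquare$$

**Proof of Theorem 2.**

**1. The counts are fresh.** By Poisson thinning, the point sets indexed by $(j,x,v)$ are independent Poisson processes with rates $\pi_j(v|x)$. The head positions before round $t$ and the lengths $a_t(x,v)$ are $\mathcal F_{t-1}$-measurable, and they take finitely many values. The past depends on the tapes only through the portions already read.

Induction and independence of increments now show that, given $\mathcal F_{t-1}$, the unread portions are independent Poisson processes with the original rates. They are also conditionally independent of $(X_t,k_t,V_t,Y_t)$.

**2. Moments.** Condition on $\mathcal F_{t-1}$ and $X_t=x$, and apply Lemma 1 to each $v$ with $a=a_t(x,v)$. Given $(X_t,V_t)$, the reward is independent of $(k_t,Z_t)$. Summing over $v$ and averaging over $x$ gives both identities. It also gives

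$$\mathbb E[Q_t|\mathcal F_{t-1}]\le d_t:=C+\sum_xp_t(x)\sum_v\frac1{a_t(x,v)},$$

where $p_t$ is the context distribution of round $t$. Since $\lambda_{t,j}W_{t,j}\le1$, we have $Q_t\le\sum_jW_{t,j}$. This gives the bound $N$.

**3. Rationing.** Fix a tape and let $g_t=1/a_t-4/m$. Then $g_t\ge0$ and $g_1=0$. If $b_{t+1}<m/2$, then $b_{t+1}-b'_t=m/(2n)$, so

$$g_{t+1}\le\frac2{b_{t+1}}=\frac{4n}m\cdot\frac{b_{t+1}-b'_t}{b_{t+1}}\le\frac{4n}m\log\frac{b_{t+1}}{b'_t}.$$

If $b_{t+1}=m/2$, then $g_{t+1}=0$ and the last bound still holds.

Suppose the tape is read $n_{x,v}$ times. The logarithms telescope to at most $\log(b_n/b_1)+n_{x,v}\log2\le n_{x,v}$. Summing over tapes gives $\sum_{t,x,v}g_t(x,v)\le4n^2/m$. Therefore, with $\kappa=\max_{t,x}p_t(x)\le1$,

$$\sum_td_t\le nC+\frac{4nK}m+\frac{4\kappa n^2}m.\qquad\blacksquare$$

## B Proofs of results in Section 4

We use the standard guarantee for Tsallis regularization ([18]; see also the proof of Theorem 3.1 in [6]). For $r\in(0,1)$, $\eta>0$ and any nonnegative vectors $\hat\ell_t$, the iterates of Algorithm 1 are positive, and for every $j$,

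$$\sum_t\big(\langle\lambda_t,\hat\ell_t\rangle-\hat\ell_{t,j}\big)\le\frac{N^{1-r}}{(1-r)\eta}+\frac\eta{2r}\sum_t\sum_i\lambda_{t,i}^{2-r}\hat\ell_{t,i}^2.\tag{4}$$

**Proof of Theorem 3.** First suppose the tapes are built whatever the total sample size. Each episode then has the law of a single run on fresh tapes, so it suffices to bound the regret of one episode.

We have $\langle\lambda_t,\hat\ell_t\rangle=1-Y_t$. Theorem 2 gives $\mathbb E\hat\ell_{t,j}=1-\mu_{e,j}$ and $\sum_t\mathbb EQ_t\le T\bar d$. When $\bar d=N$ and $Z_t=0$, these two facts follow directly from (2). For the best expert $j$, the expectation of the left side of (4) is therefore the regret of the episode.

The numbers $\lambda_iW_i$ form a probability vector. Hence, by Jensen's inequality,

$$\sum_i\lambda_i^{2-r}W_i^2=\sum_i(\lambda_iW_i)^{2-r}W_i^r\le\sum_i(\lambda_iW_i)W_i^r\le Q^r.$$

A second application of Jensen's inequality gives $\sum_t\mathbb EQ_t^r\le T\bar d^{\,r}$. Also, $r\ge1/2$ and $(N/\bar d)^{1-r}\le3$. The regret of the episode is thus at most

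$$\sqrt{\frac{2N^{1-r}\bar d^{\,r}T}{r(1-r)}}\le\sqrt{12T\bar d\,\big(2+\log(N/\bar d)\big)}\le6\sqrt{Tf(\bar d)}.$$

The last step uses $2+\log y\le3\log(1+y)$ for $y\ge1$.

It remains to enforce the budget. The total sample size is $\mathrm{Poisson}(B/2)$, so by Chebyshev's inequality it exceeds $B$ with probability at most $2/B$. Tapes are used only when $\bar d<N$, which forces $B>8T$. Playing arbitrarily on this event costs at most $2T/B\le1$ per episode. $\blacksquare$

**Proof of Corollary 3.1.** Bootstrap as in Algorithm 1, and cut time into $E$ blocks of length $T$. At the start of each block, reset the heads and credits and make $\lambda$ uniform. Use the same loss estimates with the Fixed-Share update

$$\lambda_{t+1,j}=\Big(1-\frac1T\Big)\frac{\lambda_{t,j}\exp(-\eta\hat\ell_{t,j})}{\sum_i\lambda_{t,i}\exp(-\eta\hat\ell_{t,i})}+\frac1{NT}.$$

Since $\exp(-y)\le1-y+y^2/2$ for $y\ge0$,

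$$\eta\big(\langle\lambda_t,\hat\ell_t\rangle-\hat\ell_{t,j}\big)\le\log\frac{\lambda_{t+1,j}}{\lambda_{t,j}}+\frac2T+\frac{\eta^2Q_t}2.$$

The blocks and episodes together cut time into at most $2E$ intervals. Sum over each interval, with $j$ its best expert. The logarithms telescope to at most $\log(NT)$ per interval. Applying Theorem 2 to each block and enforcing the budget as before gives

$$R\le\frac{2E(\log(NT)+2)}\eta+\frac{\eta ET\bar d}2+E.$$

Take $\eta=2\sqrt{(\log(NT)+2)/(T\bar d)}$. $\blacksquare$

## C Proofs of results in Section 5

**Proof of Lemma 4.** By Theorem 2, the product $\prod_t(1+\eta W_{t,j}Y_t)$ has expectation $(1+\eta\mu_j)^n$. The analogous statement holds for $1-Y_t$. By Markov's inequality, outside an event of probability $2N\exp(-\iota)$, all $j\in\mathcal A$ satisfy

$$\begin{aligned}\sum_t\log(1+\eta W_{t,j}Y_t)&\le n\eta\mu_j+\iota,\\ \sum_t\log\big(1+\eta W_{t,j}(1-Y_t)\big)&\le n\eta(1-\mu_j)+\iota.\end{aligned}\tag{5}$$

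Let $\Phi_t=\sum_{j\in\mathcal A}\prod_{s\le t}(1+\eta W_{s,j})^{-1}$. Since $1/(1+y)\le1-y+y^2$ for $y\ge0$,

$$\frac{\Phi_t}{\Phi_{t-1}}=\sum_j\frac{\lambda_{t,j}}{1+\eta W_{t,j}}\le1-\eta+\eta^2Q_t.$$

Thus $\Phi_t\exp(\eta t-\eta^2\sum_{s\le t}d_s)$ is a supermartingale. As $\sum_td_t\le nd'$, we get $\mathbb E\Phi_n\le N\exp(-n\eta+n\eta^2d')$. Outside a further event of probability $N\exp(-\iota)$, every $j\in\mathcal A$ therefore satisfies

$$\sum_t\log(1+\eta W_{t,j})\ge n\eta-n\eta^2d'-\iota.\tag{6}$$

For $w\ge0$ and $y\in[0,1]$, we have $(1+wy)(1+w(1-y))\ge1+w$. Subtracting the second line of (5) from (6) thus gives

$$\hat\mu_j\ge\mu_j-\eta d'-\frac{2\iota}{n\eta}.$$

The first line of (5) gives $\hat\mu_j\le\mu_j+\iota/(n\eta)$. Substituting $\eta$ completes the proof. $\blacksquare$

**Proof of Theorem 5.**

**1. Independence.** Construct the process by drawing the complete tapes of every level in advance. A collection round that stores a recommendation reveals the next one drawn for its triple $(\ell,j,x)$. This gives the correct law, because no recommendation is used before it is collected.

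For each $(e,\ell)$, also draw independent randomness for all $n_\ell$ evaluation rounds. Using only these variables and the tapes, define sets $\mathcal A_{e,\ell}$ for all $\ell\le L$ by running the evaluation and elimination steps without a time limit. The evaluation rounds actually played in episode $e$ form an initial segment of this unlimited run.

The set $\mathcal A_{e,\ell}$ depends only on variables of levels below $\ell$. We may therefore condition on it and apply Lemma 4. The parameters satisfy

$$\frac{8\iota d'}{n_\ell}=\frac{8\iota(C+4K/m_\ell)}{n_\ell}+\frac{32\iota}{m_\ell}\le\epsilon_\ell^2.$$

So, except with probability $3NEL\exp(-\iota)\le1/(ET)$, all estimates at every level $\ell$ of every episode are accurate to $\epsilon_\ell$. The exceptional event contributes at most $1$ to the regret. Outside it, a best expert is never eliminated, and every member of $\mathcal A_{e,\ell}$ has gap at most $8\epsilon_\ell$ in episode $e$.

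**2. Collection time.** Let $\tau$ be the number of collection rounds for a fixed pair $(\ell,j)$, over all episodes. Given the past and the quotas, each such round has context $x$ with probability at least $p_X$. Let $\nu\sim\mathrm{Poisson}(m_\ell)$ and $H_u\sim\mathrm{Binomial}(u,p_X)$ be independent. Then

$$\mathbb P(\tau>u)\le S\,\mathbb P(H_u<\nu)\le S\,\mathbb E\,2^{\nu-H_u}\le S\exp(m_\ell-up_X/2).$$

Consequently, $\mathbb E\tau\le1+2(m_\ell+\log S+1)/p_X\le4m_\ell/p_X$.

**3. Regret.** The selected expert never depends on the current context. The regret is therefore the expected sum of the gaps of the selected experts. Outside the exceptional event, level $\ell$ contributes at most

$$8\epsilon_\ell\Big(\frac{4Nm_\ell}{p_X}+En_\ell\Big)=O\Big(\frac{(EC+N/p_X)\iota}{\epsilon_\ell}+\sqrt{\frac{ENK\iota}{p_X}}\Big).\tag{7}$$

For any $\epsilon>0$, the levels with $\epsilon_\ell\le\epsilon$ together cost at most $8\epsilon ET$. Sum (7) over the other levels and take $\epsilon^2=(EC+N/p_X)\iota/(ET)$. This gives the first bound. For the second, levels with $8\epsilon_\ell<\Delta$ cost nothing, and we sum (7) over the rest. $\blacksquare$

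## D Proofs of results in Sections 6 and 7

In the first three proofs, we bound the average regret over a random instance. By conditioning on the agent's random seed, we may assume that it is deterministic.

Call an episode *focused on $x$* if its context distribution is $\frac12\delta_x+\frac12\mathrm{Unif}(\mathcal X)$ and its reward equals $1/2$ at every other context. In such an episode, the best expert overall is the best expert at $x$. The regret is then the expected sum, over rounds with context $x$, of the selected expert's gap at $x$. These terms are nonnegative, even if the selection depends on the context.

### D.1 Proof of Theorem 6

Let $A$ be a sufficiently large absolute constant. Set

$$D=\lfloor K/2\rfloor,\qquad g=\min\{d_{\mathrm u},N/A\},\qquad\Lambda=\log(N/g),$$

$$\Delta=\min\Big\{\frac14,\ \frac1{24}\sqrt{\frac{g\Lambda}T}\Big\},\qquad\beta^2=\min\Big\{\frac14,\ \Delta\sqrt{\max\{1,T/D\}}\Big\},\qquad\alpha=\frac\Delta\beta.$$

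Then $g\ge A$, $\Lambda\ge\log A$ and $D\ge K/3\ge\log^2N$. Since $\Delta\le\beta^2\le1/4$, both $\alpha$ and $\beta$ are at most $1/2$. We will use the inequalities

$$\beta^2\min\{D,T\}\le\alpha^2T,\qquad\beta^2D\ge\min\Big\{\frac D4,\frac{\sqrt{g\Lambda D}}{24}\Big\}\ge64\log N.\tag{8}$$

The first follows from $\beta^4\le\Delta^2\max\{1,T/D\}$. The last holds for large $A$, because $g\ge A$, $N\ge A^2$ and $D\ge\log^2N$.

**1. The instance.** Use actions $(u,s)\in[D]\times\{\pm1\}$. Draw independent uniform signs $\theta_j(x,u)$, and let

$$\pi_j((u,s)|x)=\frac{1+\alpha s\,\theta_j(x,u)}{2D}.$$

The coverability is at most $3/2$, and all importance ratios lie in $[1/3,3]$.

For each episode $e$, independently draw a uniform context $x_e$, a uniform expert $J_e$, and independent signs $\xi_e(u)$ of mean $\beta$. Put $\sigma_e(u)=\theta_{J_e}(x_e,u)\xi_e(u)$. The episode is focused on $x_e$, where action $(u,s)$ has the deterministic reward $(1+s\sigma_e(u))/2$.

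The first coordinate $U_t$ of the action is uniform whichever expert is selected. We therefore draw the pairs $(X_t,U_t)$ in advance.

Fix an episode $e$. The mean reward of expert $j$ at $x_e$ is $(1+\alpha\Gamma_j)/2$, where

$$\Gamma_j=\frac1D\sum_u\theta_j(x_e,u)\sigma_e(u).$$

Given $J_e$, this is an average of $D$ independent signs. Their mean is $\beta$ for $j=J_e$ and $0$ otherwise. Let $\mathcal G$ be the event that $\Gamma_{J_e}\ge3\beta/4$ and all other $\Gamma_j\le\beta/4$. By Hoeffding's inequality and (8),

$$\mathbb P(\mathcal G^c)\le N\exp(-\beta^2D/32)\le1/N\le1/16.$$

On $\mathcal G$, every expert other than $J_e$ has gap at least $\Delta/4$ at $x_e$.

**2. Information before the episode.** A *$\gamma$-reading* of a sign is its product with an independent sign of mean $\gamma$. If the posterior mean of the sign is $\omega$, a reading $s$ changes it to $\omega'=(\omega+\gamma s)/(1+\gamma s\omega)$. Direct calculation gives

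$$|\omega'-\omega|\le2\gamma,\qquad\mathbb E[\omega'^2]-\omega^2=\frac{\gamma^2(1-\omega^2)^2}{1-\gamma^2\omega^2}\le\gamma^2.\tag{9}$$

Let $\mathcal H$ consist of all observations before episode $e$, together with $(x_{e'},J_{e'})$ for $e'<e$. Given these indices, its information about $\theta$ is an adaptively chosen sequence of readings of single coordinates:

- Each recommendation is an $\alpha$-reading. There are at most $B+ET$ of these.
- Each newly revealed value $\sigma_{e'}(u)$ is a $\beta$-reading. There are at most $E\min\{D,T\}$ of these.

The likelihood factorizes, so the coordinates of $\theta$ remain independent given $\mathcal H$. Let $\omega_j(x,u)$ be their posterior means. By (8) and (9),

$$\mathbb E\sum_{j,x,u}\omega_j(x,u)^2\le2\alpha^2(B+ET).\tag{10}$$

**3. Information during the episode.** Let $P_j$ be the law of the process given $J_e=j$. Let $P_0$ be its law when $\sigma_e$ is replaced by independent uniform signs. Put $h=T/g$. Let $F_j$ be the event that $j$ is selected at $x_e$ more than $h$ times in episode $e$.

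Consider the transcript that reveals, in order:

- $\mathcal H$, $x_e$, and all pairs $(X_t,U_t)$ of the episode;
- $\sigma_e(u)$ for every $u\in\mathcal U:=\{U_t:X_t=x_e\}$;
- the signs of the successive actions, stopping just before the $(\lfloor h\rfloor+1)$st sign from expert $j$ at $x_e$.

This transcript determines $F_j$. Let $I_j$ be the Kullback–Leibler divergence of its law under $P_j$ from its law under $P_0$. We bound $I_j$ by the chain rule. The divergence of a sign of mean $y$ from one of mean $y'$ is at most their $\chi^2$-divergence, $(y-y')^2/(1-y'^2)$.

The first item has the same law under both measures.

The second item contributes at most $\beta^2\,\mathbb E\sum_{u\in\mathcal U}\omega_j(x_e,u)^2$. The context $x_e$ is uniform and independent of $\mathcal H$. Given both, each $u$ belongs to $\mathcal U$ with probability at most $\min\{1,T/D\}\le6T/(K+T)$. By (10), the average contribution over $j$ is at most

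$$\beta^2\cdot\frac{6T}{K+T}\cdot\frac{2\alpha^2(B+ET)}{NS}=\frac{12\Delta^2T}{d_{\mathrm u}}.$$

In the third item, the posteriors of $\theta$ under $P_j$ and $P_0$ are both product measures. They agree except at the coordinates $(j,x_e,u)$ with $u\in\mathcal U$, where $P_j$ includes one extra $\beta$-reading. Bayesian updates commute, so by (9) the posterior means at these coordinates always differ by at most $2\beta$. Hence only signs from expert $j$ at $x_e$ contribute. There are at most $h$ of them, and each contributes at most $(2\alpha\beta)^2/(1-\alpha^2)\le6\Delta^2$.

Since $g\le d_{\mathrm u}$, we conclude that

$$\frac1N\sum_jI_j\le\frac{18\Delta^2T}g\le\frac\Lambda{32}.$$

**4. The best expert is missed.** At most $g$ of the events $F_j$ can occur together. Hence $\frac1N\sum_jP_0(F_j)\le g/N$. Let $\bar p=\frac1N\sum_jP_j(F_j)=\mathbb P(F_{J_e})$. Data processing and joint convexity of the divergence give

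$$\bar p\,\Lambda-\log2\le\frac1N\sum_jI_j\le\frac\Lambda{32}.$$

Thus $\bar p\le1/16$ once $A\ge2^{32}$.

The expected number of rounds at $x_e$ is at least $T/2$. On $\mathcal G\cap F_{J_e}^c$, all but at most $h\le T/16$ of them cost at least $\Delta/4$. The expected regret of the episode is therefore at least

$$\frac\Delta4\Big(\frac T2-\frac T8-\frac T{16}\Big)\ge\frac{\Delta T}{16}.$$

Finally, $g\Lambda\ge f(g)/2\ge f(d_{\mathrm u})/(2A)$. For the second inequality, either $g=d_{\mathrm u}$, or $g=N/A$ and $f(g)\ge N/A\ge f(d_{\mathrm u})/A$. It follows that $\Delta T\ge c\rho(d_{\mathrm u})$. Summing over episodes proves the theorem. $\blacksquare$

### D.2 Proof of Lemma 7

Let $G=\lfloor C/2\rfloor\ge2$, $n=\lfloor N/G\rfloor$ and $D=\lfloor\log^2N\rfloor$. Set

$$\Delta^2=\min\Big\{1,\frac{G\log(1+n)}{60T}\Big\},\qquad h=\Big\lfloor\frac{3T}{2G}\Big\rfloor,\qquad w=h\Delta^2\le\frac{\log(1+n)}{40}.$$

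Contexts are uniform and play no role. We will choose vectors $\theta_1,\dots,\theta_n\in\{\pm1\}^D$ and reveal them to the agent. Expert $(g,i)\in[G]\times[n]$ draws a uniform $u\in[D]$ and recommends $(g,u,\theta_i(u))$. Any remaining experts are copies of these. This uses at most $2GD\le K$ actions, and the coverability is at most $2G\le C$.

Each episode independently draws a uniform pair $(g^*,i^*)$. The reward of action $(g,u,s)$ is Bernoulli, with mean $(1+\Delta s\theta_{i^*}(u))/2$ if $g=g^*$ and mean $1/2$ otherwise. Experts outside group $g^*$ have gap $\Delta/2$. Let $P_0$ be the law under which all rewards of the episode are fair coins.

Whichever member of a group is played, the observation is equivalent to the pair $(u,\zeta)$, where $\zeta=s(2Y-1)$. In group $g^*$, this pair has likelihood ratio $1+\Delta\zeta\theta_{i^*}(u)$ with respect to $P_0$. Consider the first $h$ pairs of that group, mixed over $i^*$. Their $\chi^2$-divergence from $P_0$ is

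$$\frac1{n^2}\sum_{i,i'}\Big(1+\frac{\Delta^2\langle\theta_i,\theta_{i'}\rangle}D\Big)^h-1.$$

For independent uniform vectors $\theta_i$, its expectation is at most

$$\frac{\exp(w)-1}n+\exp\Big(\frac{w^2}{2D}\Big)-1\le\frac1{40}+\exp\Big(\frac1{1600}\Big)-1\le\frac19.$$

Here we used $1+n\le N$ and $2D\ge\log^2N$. Fix vectors for which the divergence is at most $1/9$. The total variation distance is then at most $1/6$.

Let $F_g$ be the event that group $g$ is selected more than $h$ times. At most $2G/3$ of these events occur together, so their average probability under $P_0$ is at most $2/3$. The event $F_g$ depends on that group's data only through its first $h$ pairs. Hence $\mathbb P(F_{g^*})\le2/3+1/6$.

When $F_{g^*}$ fails, at least $T/4$ rounds are spent outside group $g^*$. Each episode therefore has regret at least $\Delta T/48$. Since $G\ge C/3$ and $1+n\ge1+N/C$, this is at least $c\rho(C)$. $\blacksquare$

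### D.3 Proof of Lemma 8

For $k\ge2$ arms, there is a prior on Bernoulli bandits under which every agent has regret at least $\frac1{20}\min\{T,\sqrt{kT}\}$ [3, Theorem 5.1 and its proof]. Take $k=\lfloor C\rfloor$ deterministic experts with distinct actions, and let the others be copies. Drawing from this prior independently in each episode gives $R^*\ge cE\min\{T,\sqrt{CT}\}$. This proves the lemma when $N<8$, so assume $N\ge8$.

Now use two actions, $+$ and $-$. Set

$$H=\frac{16(B+ET)}S,\qquad\Delta^2=\min\Big\{\frac1{16},\frac N{512(H+T)}\Big\}.$$

For each context $x$, draw an independent uniform expert $J_x$. At $x$, it recommends $+$ with probability $1/2+\Delta$, while all other experts do so with probability $1/2$. Episode $e$ is focused on an independent uniform context $x_e$, where the reward is $\mathbb 1\{V=+\}$.

Fix $e$. Let $\mathcal G$ be the event that at most $H$ recommendations at $x_e$ were observed before this episode. Markov's inequality gives $\mathbb P(\mathcal G^c)\le1/16$. Let $n_j$ count the selections of $j$ at $x_e$ during the episode.

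Condition on all the focus contexts and on $(J_x)_{x\ne x_e}$. Each variable $n_j\mathbb 1_{\mathcal G}$ is determined by the transcript stopped after $\lfloor H\rfloor+T$ recommendations at $x_e$. Let $P_j$ be the law of this transcript when $J_{x_e}=j$. Let $P_0$ be its law when all experts are fair at $x_e$. The chain rule gives $\sum_j\mathrm{KL}(P_0\|P_j)\le4\Delta^2(H+T)$. By the inequalities of Pinsker and Jensen,

$$\frac1N\sum_j\mathbb E_j[n_j\mathbb 1_{\mathcal G}]\le\frac TN+T\sqrt{\frac{2\Delta^2(H+T)}N}\le\frac{3T}{16}.$$

The regret of the episode is thus at least $\Delta(T/2-3T/16-T/16)=\Delta T/4$. Moreover,

$$\frac{NT}{H+T}\ge\frac1{32}\min\Big\{N,\frac{NST}{B+ET}\Big\}.$$

Taking the larger of the two lower bounds proves the lemma. $\blacksquare$

### D.4 Proof of Theorem 9

**Upper bounds.** We always have $R\le ET$. If $B\ge ET$, then $\bar d\le16d$. If $d\ge N/2$, then $\bar d\le2d$. In either case, Theorem 3 and the concavity of $f$ give $R^*\le c'E\rho(d)$. These cases include $E=1$, because $B<T$ then forces $d\ge N/2$.

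In the remaining case, $B<ET$ and $d<N/2$, so

$$f(d)\ge d\ge C+\frac{NS(K+T)}{2ET}.$$

Theorem 5 with $p_X=1/(2S)$ gives $R=O(L\sqrt\iota\,E\sqrt{Td})$, and $L\sqrt\iota=O(\log^{3/2}(NSET))$.

**Lower bounds.** Subadditivity gives $\rho(d)\le\rho(C)+\rho(d_{\mathrm u})$. If $d_{\mathrm u}<A$, then $f(d_{\mathrm u})\le Af(C)$. If $N<A^2$, then $f(d_{\mathrm u})\le N\le A^2f(C)$. Thus, when $K\ge4\log^2N$, either Theorem 6 applies or $\rho(d_{\mathrm u})\le A\rho(C)$. In both cases, it remains only to bound $R^*$ from below in terms of $\rho(C)$.

If $C\ge4$ and $K\ge C\log^2N$, Lemma 7 does this without any loss. Otherwise, Lemma 8 does it with a loss of $O(\sqrt{\log N})$.

Finally, suppose $K<4\log^2N$. Then

$$d\le(1+4\log^2N)\Big(C+\frac{NST}{B+ET}\Big),\qquad f(d)\le\min\{N,\ d\log(1+N)\}.$$

Lemma 8 alone now gives $R^*\ge cE\rho(d)/\log^{3/2}N$. $\blacksquare$

### D.5 Proof of Proposition 10

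At every context, let expert $1$ recommend $+$ with probability $1/2+\Delta$, and let the others do so with probability $1/2$. Some context $x$ receives at most $B/S$ queries in expectation. Focus the episode on $x$, with reward $\mathbb 1\{V=+\}$ there. This choice does not affect the queries, which precede the episode.

The expected number of selections of suboptimal experts at $x$ is at most $R_0/\Delta$. Hence some $j\ne1$ is observed at $x$ at most

$$n=\frac{B/S+R_0/\Delta}{N-1}$$

times in expectation, counting both queries and plays. Form a second instance by raising $\pi_j(+|x)$ to $1/2+2\Delta$. Both instances satisfy the hypotheses. Their transcript laws $P$ and $P'$ satisfy $\mathrm{KL}(P\|P')\le16\Delta^2n$.

Let $k_t(x)$ be the expert that the agent would select in round $t$ if the context were $x$. The Bretagnolle–Huber inequality gives

$$P(k_t(x)\ne1)+P'(k_t(x)=1)\ge\tfrac12\exp(-16\Delta^2n).$$

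Each of these two events costs at least $\Delta/2$ in expectation in its own instance. Summing over $t$ yields $2R_0\ge\frac{\Delta T}4\exp(-16\Delta^2n)$, which rearranges to the claim. $\blacksquare$
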